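\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{A Short Proof of Stabilization for a Cascaded ODE-Wave Equation with Boundary Nonlinear Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short, self-contained proof of the theorem of Mei and Tang on output feedback stabilization of an ordinary differential equation (ODE) driven by four boundary values of a wave equation. As in their work, the boundary gains are positive, the kernel equation of the controller is solvable, two design matrices are Hurwitz, and the internal uncertainty is continuous. One misprinted sign in their estimator has to be corrected. For every locally square integrable external disturbance, the closed loop then has a unique solution, and the plant and its observer decay exponentially. The estimator is bounded exactly when the $L^2$ norms of the disturbance over unit intervals are bounded. The proof rests on d'Alembert's formula and one inequality for functions of one variable. It uses no semigroup, admissibility theorem or multiplier estimate.
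\end{abstract}

\section{Introduction}

An ODE whose actuator has distributed dynamics forms a cascade with a partial differential equation (PDE). When the actuator is a string, the cascade can be stabilized by backstepping \cite{Krstic}. It can also be decoupled by solving a Sylvester equation, as shown in abstract settings by Natarajan \cite{Natarajan} and by Feng, Wu and Guo \cite{FWG}.

A disturbance entering with the control can be estimated and cancelled. Feng and Guo \cite{FG} introduced an infinite-dimensional estimator for this purpose, and related designs for wave equations appear in \cite{MZ,ZW}. Humaloja and Paunonen \cite{HP} recently developed the method for abstract boundary control systems with collocated inputs and outputs, under Lipschitz and growth conditions on the nonlinearities.

This paper concerns the cascade studied by Mei and Tang \cite{MT}:
\begin{equation}\label{plant}
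\left\{\begin{array}{l}
\dot X(t)=AX(t)+B_1w(0,t)+B_2w_t(0,t)+B_3w(1,t)+B_4w_t(1,t),\\
w_{tt}(x,t)=w_{xx}(x,t),\quad 0<x<1,\ t>0,\\
w_x(0,t)=0,\quad w_x(1,t)=u(t)+F(t).
\end{array}\right.
\end{equation}
Here $A\in\mathbb R^{n\times n}$, $B_j\in\mathbb R^n$, the control is $u$, and the measurements are $w_t(0,t)$, $w(1,t)$ and $CX(t)$. The total disturbance is $F(t)=f(w(\cdot,t),w_t(\cdot,t))+d(t)$. Their main result \cite[Theorem 3.3]{MT} says that an observer-based controller makes the plant and the observer decay exponentially, while the disturbance estimator stays bounded.

The proof in \cite{MT} is the only one we know. It quotes the exponential stability of three wave semigroups, the admissibility of three boundary input operators, and an abstract lemma on admissible inputs. It then bounds two velocity traces by a multiplier identity and two weighted energy identities. We keep the controller, the transformation and the error variables of \cite{MT}, and contribute the following.

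1) One elementary inequality (Theorem \ref{scalar}) and a geometric series replace all the tools just listed. They control the state and its traces at the same time, whichever end of the string is damped.

2) We transform the plant rather than the observer, as in the classical separation principle. The closed loop becomes a triangular list of six equations. No wave in the list is forced at $x=0$, and no velocity at $x=0$ occurs as an input.

3) We obtain every conclusion of \cite[Theorem 3.3]{MT}, with decay constants independent of $f$ and $d$. The printed statement needs two repairs: a sign in the estimator is misprinted, and no hypothesis on $d$ is given. We use the sign on which the proof in \cite{MT} is based. We assume $d\in L^2_{\rm loc}[0,\infty)$ and, for boundedness of the estimator only, $\sup_t\int_t^{t+1}|d|^2<\infty$. Remark \ref{repairs} shows that neither repair can be avoided.

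Reducing a wave equation to a delay equation is classical \cite{CK}. See \cite{CMM} for a related treatment of boundary damping and disturbances, and \cite{Zhou} for the use of Riemann variables in disturbance rejection. Exponential weighting of truncated $L^2$ norms is a standard device of input-output theory \cite{DV}.

Section 2 treats the undisturbed system and proves the wave estimate. Section 3 proves the main theorem, and Section 4 concludes.

\section{Stabilization without disturbance ($F(t)=0$)}

Fix $\alpha,\beta>0$. All functions are real. The state space of a string is $\mathbb H_1=H^1(0,1)\times L^2(0,1)$, and the norm of the state $(v(\cdot,t),v_t(\cdot,t))$ is written
\[
\|v(t)\|=\Big(\int_0^1\big[v_x(x,t)^2+v_t(x,t)^2\big]dx+\alpha v(1,t)^2\Big)^{1/2}.
\]
A \emph{wave} is a distributional solution of $v_{tt}=v_{xx}$ with $(v,v_t)\in C([0,\infty);\mathbb H_1)$. Since $v_t\pm v_x$ depends only on $t\pm x$, the waves are exactly the functions
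\begin{equation}\label{dal}
v(x,t)=\phi(t+x)+\psi(t-x),\qquad \phi\in H^1_{\rm loc}[0,\infty),\quad \psi\in H^1_{\rm loc}[-1,\infty).
\end{equation}
This defines $v_t(x,\cdot)$ and $v_x(x,\cdot)$ in $L^2_{\rm loc}[0,\infty)$ for every $x\in[0,1]$. For $\chi\in H^1(0,1)$ we have
\begin{equation}\label{green}
\frac{d}{dt}\int_0^1\chi v_t\,dx=\chi(1)v_x(1,t)-\chi(0)v_x(0,t)-\int_0^1\chi'v_x\,dx .
\end{equation}
Indeed, this is clear for smooth $\phi,\psi$, and its time-integrated form passes to limits in $H^1_{\rm loc}$. A \emph{solution} of any system below consists of waves and locally absolutely continuous ODE states that satisfy the boundary conditions and the ODEs for almost every $t$. By (\ref{green}), these are the usual finite energy weak solutions. We abbreviate
\[
\Gamma_bv(t)=v_x(1,t)+bv_t(1,t)+\alpha v(1,t).
\]

The transformation of \cite{MT} is built from a solution $L_2:[0,1]\to\mathbb R^n$ of
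\begin{equation}\label{kernel}
L_2''=A^2L_2,\qquad L_2'(0)=-B_1-AB_2,\qquad L_2'(1)+(\alpha+\beta A)L_2(1)=B_3+AB_4
\end{equation}
(see Remark \ref{solvable}). Put $L_1=AL_2$, $L_3=-B_2$, $L_4=\beta L_2(1)-B_4$ and
\[
\Pi v(t)=L_3v(0,t)+L_4v(1,t)+\int_0^1\big[L_1(x)v(x,t)+L_2(x)v_t(x,t)\big]dx .
\]
Let $w$ be a wave with $w_x(0,t)=0$. Apply (\ref{green}) with $\chi=L_2$ and integrate by parts once more. The integrals in $\frac d{dt}\Pi w-A\Pi w$ cancel, leaving
\begin{align*}
\tfrac d{dt}\Pi w-A\Pi w
&=L_2(1)w_x(1,t)+L_3w_t(0,t)+L_4w_t(1,t)\\
&\quad+[L_2'(0)-AL_3]w(0,t)-[L_2'(1)+AL_4]w(1,t)\\
&=L_2(1)\Gamma_\beta w-B_1w(0,t)-B_2w_t(0,t)-B_3w(1,t)-B_4w_t(1,t).
\end{align*}
Hence the ODE in (\ref{plant}) is equivalent to
\begin{equation}\label{Y}
\dot Y=AY+L_2(1)\Gamma_\beta w,\qquad\text{where } Y=X+\Pi w .
\end{equation}
When $F=0$, the state feedback $u=-\alpha w(1,t)-\beta w_t(1,t)+K^\top Y$ therefore gives
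\begin{equation}\label{target}
\dot Y=[A+L_2(1)K^\top]Y,\qquad w_x(0,t)=0,\qquad \Gamma_\beta w=K^\top Y .
\end{equation}

We now estimate both kinds of equation in (\ref{target}) with arbitrary inputs. For $\gamma>0$ and $T\ge0$, we measure a signal $g$, an ODE state $\xi$ and a wave $v$ by
\begin{gather*}
|g|_T=\|e^{\gamma t}g\|_{L^2(0,T)},\qquad [\xi]_T=e^{\gamma T}|\xi(T)|+|\xi|_T,\\
[v]_T=e^{\gamma T}\|v(T)\|+\sup_{0\le x\le1}\big|(v,v_t,v_x)(x,\cdot)\big|_T .
\end{gather*}
The constant implied by $\lesssim$ may depend on the coefficients, the gains and $\gamma$, but never on $T$, the initial data or the inputs. If $G$ is a Hurwitz matrix and $\gamma$ is small, then $e^{\gamma t}e^{Gt}$ decays exponentially. Variation of constants, with the inequalities of Cauchy--Schwarz and Young, gives
\begin{equation}\label{ode}
\dot\xi=G\xi+g\quad\Longrightarrow\quad[\xi]_T\lesssim|\xi(0)|+|g|_T .
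\end{equation}
The same bound for waves will come from the following inequality. On functions of one variable, define
\[
P\phi=(1+b)\phi'+\alpha\phi,\quad R\phi=(1-b)\phi'-\alpha\phi,\quad S\phi(t)=\phi(t-2),\quad D=P-\rho SR .
\]

\begin{theorem}\label{scalar}
Let $-1<\rho\le1$ and $b\ge0$, with $\rho<1$ or $b>0$. For every sufficiently small $\gamma\ge0$, every $T$ and every $\phi\in H^1(-\infty,T)$,
\[
\|e^{\gamma t}\phi\|_{H^1(-\infty,T)}\lesssim\|e^{\gamma t}D\phi\|_{L^2(-\infty,T)} .
\]
\end{theorem}

\begin{proof}
Write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the norms of $L^2(-\infty,T)$ and $H^1(-\infty,T)$. By hypothesis, $\delta=(1+b)^2-\rho^2(1-b)^2>0$. Expanding the squares and using $2\langle\phi,\phi'\rangle=\phi(T)^2$, we get
\[
\|P\phi\|_0^2-\rho^2\|R\phi\|_0^2=\delta\|\phi'\|_0^2+\alpha^2(1-\rho^2)\|\phi\|_0^2+\alpha\big[1+\rho^2+b(1-\rho^2)\big]\phi(T)^2 .
\]
All three terms are nonnegative, and $S$ is a contraction on $L^2(-\infty,T)$. Thus
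\[
\delta\|\phi'\|_0^2\le\|P\phi\|_0^2-\|\rho SR\phi\|_0^2=\langle D\phi,P\phi+\rho SR\phi\rangle\lesssim\|D\phi\|_0\|\phi\|_1 .
\]
Next, $\|\phi-S\phi\|_0\le2\|\phi'\|_0$, and the definition of $D$ reads
\[
\alpha(1+\rho)\phi=D\phi-(1+b)\phi'+\rho(1-b)S\phi'+\alpha\rho(\phi-S\phi).
\]
It follows that $\|\phi\|_1^2\lesssim\|D\phi\|_0^2+\|\phi'\|_0^2\lesssim\|D\phi\|_0\|\phi\|_1$, which is the claim for $\gamma=0$.

The operator $D_\gamma=e^{\gamma t}De^{-\gamma t}$ is obtained from $D$ by replacing $\frac d{dt}$ with $\frac d{dt}-\gamma$ and $S$ with $e^{2\gamma}S$. So $D_\gamma-D$ has norm $O(\gamma)$ from $H^1$ to $L^2$, uniformly in $T$. For small $\gamma$, the operator $D_\gamma$ is therefore also bounded below, uniformly in $T$. Apply it to $e^{\gamma t}\phi$.
\end{proof}

\begin{theorem}\label{wave}
Let $\kappa\ge0$, and consider waves with $v_x(0,t)=\kappa v_t(0,t)$ and a given initial state in $\mathbb H_1$. The following hold for all sufficiently small $\gamma>0$.\\
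(i) If $b\ge0$, $\kappa+b>0$ and $g\in L^2_{\rm loc}[0,\infty)$, then exactly one such wave satisfies $\Gamma_bv=g$, and
\[
[v]_T\lesssim\|v(0)\|+|g|_T .
\]
(ii) If $\kappa>0$ and $v(1,0)=0$, then exactly one such wave satisfies $v(1,t)=0$, and $[v]_T\lesssim\|v(0)\|$.
\end{theorem}

\begin{proof}
Put $\rho=(1-\kappa)/(1+\kappa)\in(-1,1]$. Moving a constant from $\psi$ to $\phi$ in (\ref{dal}), we normalize $\psi(0)=\rho\phi(0)$. The initial condition becomes
\[
(1+\rho)\phi(0)=v(0,0),\qquad 2\phi'(x)=(v_t+v_x)(x,0),\qquad 2\psi'(-x)=(v_t-v_x)(x,0).
\]
It fixes $\phi$ on $[0,1]$ and $\psi$ on $[-1,0]$, with $H^1$ norms $\lesssim\|v(0)\|$. The condition at $x=0$ says that $\psi=\rho\phi$ on $[0,\infty)$. So it remains to find $\phi$ on $[1,\infty)$, and (\ref{dal}) gives
\begin{equation}\label{profile}
[v]_T\lesssim\|v(0)\|+\|e^{\gamma t}\phi\|_{H^1(0,T+1)} .
\end{equation}

(i) The condition $\Gamma_bv=g$ reads
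\[
P\phi(t)=R\psi(t-2)+g(t-1),\qquad t>1 .
\]
On $[1,2],[2,3],\dots$ in turn, this is a first order linear ODE for $\phi$ with a known initial value and a known right side in $L^2$. This proves existence and uniqueness.

For $t<0$ set $\phi(t)=\phi(0)e^t$ and $g(t)=0$. The function $h(t)=D\phi(t)-g(t-1)$ equals $D\phi(t)$ for $t<1$, equals $R(\psi-\rho\phi)(t-2)$ for $1<t<2$, and vanishes for $t>2$. It involves only $\phi|_{(-\infty,1]}$ and $\psi|_{[-1,0]}$, so $\|e^{\gamma t}h\|_{L^2(\mathbb R)}\lesssim\|v(0)\|$. Now apply Theorem \ref{scalar} on $(-\infty,T+1)$ and use (\ref{profile}).

(ii) The condition $v(1,t)=0$ reads $\phi(t)=-\psi(t-2)$ for $t\ge1$. It holds at $t=1$ by hypothesis, so it defines a unique $\phi\in H^1_{\rm loc}[0,\infty)$ step by step. For $t\ge2$ we have $\phi(t)=-\rho\phi(t-2)$, whence $\|\phi\|_{H^1(2j,2j+2)}\lesssim|\rho|^j\|v(0)\|$ for $j\ge0$. Since $|\rho|<1$, we may take $|\rho|e^{2\gamma}<1$, sum over $j$ and use (\ref{profile}).
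\end{proof}

In particular, if $A+L_2(1)K^\top$ is Hurwitz, then (\ref{target}) is exponentially stable, by (\ref{ode}) and Theorem \ref{wave}(i) with $(\kappa,b)=(0,\beta)$.

\begin{remark}\label{solvable}\rm
We recall why the hypotheses of \cite{MT} make (\ref{kernel}) solvable. The first two equations in (\ref{kernel}) are satisfied by
\[
L_2(x)=\cosh(Ax)Q-\int_0^x\cosh(As)\,ds\,(B_1+AB_2),\qquad Q\in\mathbb R^n .
\]
The third is then a linear equation for $Q$ with matrix $\Delta(A)$, where $\Delta(\lambda)=\lambda\sinh\lambda+(\alpha+\beta\lambda)\cosh\lambda$. If $\Delta(\lambda)=0$, then $e^{\lambda t}\cosh\lambda x$ is a complex mode of the string with $v_x(0,t)=\Gamma_\beta v=0$. The standing spectral assumption of \cite{MT} is that this string shares no eigenvalue with $A$. It thus makes $\Delta(A)$ invertible, and $L_2$ exists and is unique. Below we use only the existence of $L_2$.
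\end{remark}

\section{Stabilization under disturbance ($F(t)\neq0$)}

Fix $k>0$. The disturbance estimator used in \cite{MT}, and credited there to earlier work, consists of two waves $z,p$ with
\begin{equation}\label{est}
\left\{\begin{array}{ll}
z_x(0,t)=k[z_t(0,t)-w_t(0,t)],& z_x(1,t)=-\alpha[z(1,t)-w(1,t)]+u(t),\\
p_x(0,t)=kp_t(0,t),& p(1,t)=z(1,t)-w(1,t).
\end{array}\right.
\end{equation}
In \cite[(3.1), (3.13)]{MT} the condition on $p_x(0,t)$ is printed with $-k$. The error system \cite[(3.2)]{MT} analysed there corresponds to $+k$, as in (\ref{est}). The observer consists of $\widehat X$ and a wave $\widehat w$ with
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\dot{\widehat X}=A\widehat X+B_1\widehat w(0,t)+B_2w_t(0,t)+B_3w(1,t)+B_4\widehat w_t(1,t)+HC(\widehat X-X),\\
\widehat w_x(0,t)=k[\widehat w_t(0,t)-w_t(0,t)],\\
\widehat w_x(1,t)=-\alpha[\widehat w(1,t)-w(1,t)]+u(t)-\Gamma_0p(t),
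\end{array}\right.
\end{equation}
and the controller is
\begin{equation}\label{ctrl}
u=-\alpha w(1,t)-\beta\widehat w_t(1,t)+K^\top\big\{\widehat X+\Pi\widehat w-L_4[\widehat w(1,t)-w(1,t)]\big\}+\Gamma_0p .
\end{equation}
The closed loop is (\ref{plant}) together with (\ref{est})--(\ref{ctrl}).

We keep $w$ and replace the other five unknowns by
\begin{equation}\label{change}
\widehat p=p-z+w,\quad\widetilde w=\widehat w-w,\quad\widetilde X=\widehat X-X,\quad Y=X+\Pi w,\quad\widehat z=z-w .
\end{equation}
This change of variables and its inverse are bounded on the state space $\mathcal H=(\mathbb R^n\times\mathbb H_1)^2\times\mathbb H_1^2$. The four conditions at $x=0$ become
\begin{equation}\label{left}
w_x(0,t)=0,\qquad v_x(0,t)=kv_t(0,t)\quad\text{for } v=\widehat p,\ \widetilde w,\ \widehat z .
\end{equation}
Given (\ref{left}), the remaining equations of the closed loop are equivalent to
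\begin{subequations}\label{chain}
\begin{align}
\widehat p(1,t)&=0,\label{a}\\
\Gamma_0\widetilde w&=-\widehat p_x(1,t),\label{b}\\
\dot{\widetilde X}&=(A+HC)\widetilde X+B_1\widetilde w(0,t)+B_4\widetilde w_t(1,t),\label{c}\\
\dot Y&=[A+L_2(1)K^\top]Y+L_2(1)\eta,\label{d}\\
\Gamma_\beta w&=K^\top Y+\eta,\label{e}\\
\Gamma_0\widehat z&=-F,\label{f}
\end{align}
\end{subequations}
where
\[
\eta=\widehat p_x(1,t)-\beta\widetilde w_t(1,t)+K^\top\big[\widetilde X+\Pi\widetilde w-L_4\widetilde w(1,t)\big].
\]
To see this, note that (\ref{a}) is the condition on $p(1,t)$, and that (\ref{f}) is the difference of the conditions on $z_x(1,t)$ and $w_x(1,t)$. Since $p=\widehat p+\widehat z$, either system therefore implies
\[
\Gamma_0p+F=\widehat p_x(1,t).
\]
By this identity and (\ref{ctrl}), the condition $w_x(1,t)=u+F$ is the same as (\ref{e}), and the difference of the conditions on $\widehat w_x(1,t)$ and $w_x(1,t)$ is the same as (\ref{b}). Given (\ref{e}), the plant ODE in its form (\ref{Y}) is (\ref{d}). Finally, (\ref{c}) is the difference of the observer and plant ODEs.

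Each line of (\ref{chain}) is driven only by the lines above it, and $f$ and $d$ appear only in the last. The main theorem of \cite{MT} can now be read off.

\begin{theorem}\label{main}
Let $\alpha,\beta,k>0$, let $L_2$ solve (\ref{kernel}), and let $A+HC$ and $A+L_2(1)K^\top$ be Hurwitz. Let $f:\mathbb H_1\to\mathbb R$ be continuous and $d\in L^2_{\rm loc}[0,\infty)$. Take any initial state in $\mathcal H$ with $p(1,0)=z(1,0)-w(1,0)$, and let $N$ be its norm.\\
(i) The closed loop (\ref{plant}), (\ref{est})--(\ref{ctrl}) has a unique solution in $C([0,\infty);\mathcal H)$.\\
(ii) There are $M,\gamma>0$, independent of $f$, $d$ and the initial state, such that
\[
|X(t)|+\|w(t)\|+|\widehat X(t)|+\|\widehat w(t)\|\le MNe^{-\gamma t},\qquad t\ge0 .
\]
(iii) If $\sup_{t\ge0}\int_t^{t+1}|d(s)|^2ds<\infty$, for example if $d\in L^\infty(0,\infty)$ or $d\in L^2(0,\infty)$, then $\sup_{t\ge0}(\|z(t)\|+\|p(t)\|)<\infty$.\\
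(iv) If $d=0$ and $f(0,0)=0$, then $\|z(t)\|+\|p(t)\|\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Choose $\gamma>0$ so small that (\ref{ode}) holds for both Hurwitz matrices, Theorem \ref{wave}(i) holds for $(\kappa,b)=(k,0)$ and $(0,\beta)$, and Theorem \ref{wave}(ii) holds for $\kappa=k$. The compatibility condition says that $\widehat p(1,0)=0$. The definition of $\eta$, with Minkowski's inequality for the integral in $\Pi\widetilde w$, gives $|\eta|_T\lesssim[\widehat p]_T+[\widetilde w]_T+[\widetilde X]_T$.

Solve (\ref{a})--(\ref{e}) in order, subject to (\ref{left}). At each step the input is a known function in $L^2_{\rm loc}[0,\infty)$, so there is exactly one solution, and for all $T\ge0$
\begin{align*}
[\widehat p]_T&\lesssim N&&\text{by Theorem \ref{wave}(ii)},\\
[\widetilde w]_T&\lesssim N+[\widehat p]_T\lesssim N&&\text{by Theorem \ref{wave}(i)},\\
[\widetilde X]_T&\lesssim N+[\widetilde w]_T\lesssim N&&\text{by (\ref{ode})},\\
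[Y]_T&\lesssim N+|\eta|_T\lesssim N&&\text{by (\ref{ode})},\\
[w]_T&\lesssim N+[Y]_T+|\eta|_T\lesssim N&&\text{by Theorem \ref{wave}(i)}.
\end{align*}
Since $w$ is now known and $\|w(t)\|\to0$, the function $t\mapsto f(w(\cdot,t),w_t(\cdot,t))$ is continuous and tends to $f(0,0)$. In particular it is bounded, and $F$ is a known function in $L^2_{\rm loc}[0,\infty)$. Theorem \ref{wave}(i) gives a unique solution $\widehat z$ of (\ref{f}). Inverting (\ref{change}) proves (i), and the five bounds above prove (ii).

Theorem \ref{wave}(i) also gives $[\widehat z]_T\lesssim N+|F|_T$. With $F$ extended by zero to $t<0$, this yields
\[
\|\widehat z(T)\|^2\lesssim N^2e^{-2\gamma T}+\sum_{j\ge0}e^{-2\gamma j}\int_{T-j-1}^{T-j}|F(t)|^2dt .
\]
In case (iii) the integrals are uniformly bounded, so $\|\widehat z(T)\|$ is bounded. In case (iv) each of them also tends to zero as $T\to\infty$, so $\|\widehat z(T)\|\to0$ by dominated convergence. Both claims follow, because $z=\widehat z+w$ and $p=\widehat z+\widehat p$.
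\end{proof}

\begin{remark}\label{repairs}\rm
Both repairs to the printed statement of \cite[Theorem 3.3]{MT} are necessary.

(a) \emph{The condition on $d$.} Write $\widehat z$ as in (\ref{dal}). For $t<s<t+1$, the trace $\widehat z_x(1,s)$ involves only $\phi'$ on $(t+1,t+2)$ and $\psi'$ on $(t-1,t)$. Their $L^2$ norms are bounded by $\|\widehat z(t+1)\|$ and $\|\widehat z(t)\|$. By (\ref{f}),
\[
\|F\|_{L^2(t,t+1)}\lesssim\sup_{t\le s\le t+1}\|\widehat z(s)\| .
\]
Since $\|w(t)\|$ and $F-d$ are bounded, the conclusion of (iii) implies its hypothesis.

(b) \emph{The sign.} Suppose that $p_x(0,t)=-kp_t(0,t)$ in (\ref{est}). Take $f=0$ and $d=0$, give $z$ and $w$ the same initial state, and let $p(\cdot,0)=0$ and $p_t(\cdot,0)=1$. The equations for $\widehat z$ are unchanged, so any solution has $\widehat z=0$ and hence $p(1,t)=0$. Writing $p$ as in (\ref{dal}), we find
\[
\phi'=\tfrac12\ \text{ on }(0,1),\qquad (k-1)\phi'(t+2)=(k+1)\phi'(t)\ \text{ for }t>0 .
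\]
If $k=1$, no solution exists. For every other $k>0$, any solution has $\|p(2j)\|\to\infty$ as $j\to\infty$.
\end{remark}

\begin{remark}\rm
In \cite{MT} the transformation is applied to $(\widehat X,\widehat w)$. The velocity $\widetilde w_t(0,t)$ then drives both the transformed ODE and the left end of the string, and \cite[Theorem 3.2]{MT} is needed to handle it. That term does not occur in (\ref{chain}). The two derivative traces that do occur as inputs, $\widehat p_x(1,t)$ and $\widetilde w_t(1,t)$, are already part of $[\,\cdot\,]_T$. This is why the auxiliary wave $\widetilde w+\widehat p$ and the multiplier computation in \cite[Theorem 3.1]{MT} are not needed either.
\end{remark}

\section{Concluding remarks}

With the sign in its estimator corrected, the closed loop of Mei and Tang is a triangular system of two stable ODEs and four strings. One string is solved explicitly, and the other three are covered by a single inequality for a scalar delay operator. Under the hypotheses of Theorem \ref{main}, solving the six equations in order gives existence, uniqueness and exponential decay of the plant and the observer. The last equation also identifies the locally square integrable disturbances for which the estimator stays bounded.

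\end{document}
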